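# A Square-Root Limit for Server-Guided Pattern Shared Sparsification with Gradient Accumulation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In pattern shared sparsification (PSS), all devices upload the same $k$ of the $D$ gradient entries and accumulate the others. In the variant guided by the parameter server (PS), proposed by Ahn, Bennis, and Kang for analog federated learning, the PS selects the $k$ largest entries of its own gradient. We determine how much this variant can compress in the worst case over $L$-smooth strongly convex losses with condition number $\kappa$. We assume that the PS has the exact global gradient, the devices use full batches, the channel is noiseless, and the learning rate $\eta$ is constant. For every $\kappa>1$ and all large $k$, we construct a loss on which dropping only $O_\kappa(\sqrt k)$ entries per round makes the iterates diverge exponentially, from an open set of initial points, for every $\eta\le 1/(100L)$. Conversely, the iterates always converge if $\eta\le1/L$ and at most $\min\{D/64,\sqrt D/(80\log_2\kappa)\}$ entries are dropped. For fixed $\kappa$ and large $D$, the number of entries that can safely be dropped is therefore $\Theta(\sqrt D)$. The two bounds match up to an absolute constant for $\kappa\le2$, and up to a factor $O(\log\kappa)$ otherwise. Finally, for $\eta\le 1/L$, a single dropped entry rules out any uniform convergence rate for the last iterate, even on a quadratic loss.**

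***Index Terms*—Federated learning, over-the-air computation, sparsification, local gradient accumulation, lower bounds.**

## I. Introduction

Over-the-air computation lets a parameter server (PS) receive the sum of many gradients in the bandwidth needed for one. When that bandwidth is still too small, the gradients must be sparsified. If each device selects its own entries [2], the sum can be dense and hard to recover. Ahn, Bennis, and Kang [1] avoid this difficulty by *pattern shared sparsification* (PSS). All devices transmit the same entries, and each keeps the unsent entries in an accumulator until they are selected.

It remains to choose the pattern. The analysis in [1] treats a random pattern. The same paper proposes *PS-guided PSS*, in which the PS computes a gradient on its own data and selects the entries of largest magnitude. This rule uses no uplink resources and performs well in the experiments of [1]. On that basis, [1, Sec. IV] states that the analysis also applies to the guided schemes.

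A poor server dataset could clearly mislead this rule. We show that the rule has a severe limit even when the server's gradient is exact. For any fixed condition number above one, convergence can be guaranteed only if all but $O(\sqrt D)$ of the $D$ entries are transmitted, and this order is attained.

### A. Related Work

Gradient accumulation, also called error feedback, goes back to [3]. Its standard analysis [4], [5] assumes that the compressor removes a fixed fraction of the energy of the *accumulated* vector, at least in expectation. This covers random patterns and top-$k$ selection applied to that vector, and gives convergence for every $k\ge1$ at a small enough learning rate. Shared linear compressors are treated in [6], and tight rates for contractive compressors appear in [7], [8]. The PS-guided rule ignores the accumulators, so these results do not apply to it. Without accumulation it becomes the block Gauss–Southwell rule, which also converges for every $k\ge1$ [9].

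The counterexamples of [10], [11] concern biased compression without accumulation, and accumulation is their remedy. The closest work on the harm done by accumulation is that of Bereyhi *et al.* [12]. They observe that releasing an accumulated entry acts like an enlarged learning rate, and illustrate this with two devices whose gradients cancel. Our construction exploits the same effect, but with identical devices and at arbitrarily small learning rates. Other shared patterns rank the accumulated vector of one device [1], [13], or combine magnitude with age [14]. We know of no earlier divergence example or compression threshold for the PS-guided rule.

Building a strongly convex loss around a prescribed trajectory is a familiar way to obtain counterexamples; see [15] for the heavy-ball method. Our converse uses the classical Lipschitz envelope of a function [16, Ch. 9]. It is related to the path length bounds of [17], but must also tolerate jumps of the iterate.

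### B. Our Contributions

All results concern an exact guide, full-batch gradients, a noiseless channel, and a constant learning rate.

- For every $\kappa>1$ and large $k$, dropping $O_\kappa(\sqrt k)$ entries can cause divergence at all learning rates up to $1/(100L)$ (Theorem 1). For $\kappa\ge300$, one loss and one initial point prevent convergence at every positive learning rate (Corollary 2).
- For $\eta\le1/L$, the scheme converges if at most $\min\{D/64,\sqrt D/(80\log_2\kappa)\}$ entries are dropped (Theorem 2). This identifies the order of the threshold for fixed $\kappa$ (Corollary 1).
- For $\eta\le 1/L$ and any $k<D$, no bound of the form $\|\theta_t-\theta^*\|^2\le B(t)\|\theta_0-\theta^*\|^2$ with $B(t)\to0$ holds for all smooth strongly convex losses (Theorem 3).

## II. Problem Definition

### A. System Set-Up

There are $M$ devices with losses $F_1,\dots,F_M$ on $\mathbb R^D$. The global loss $F=\frac1M\sum_mF_m$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $L>\mu>0$. Its minimizer is $\theta^*$. We write
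$$\kappa=\frac L\mu,\qquad \varepsilon=\frac{\kappa-1}{\kappa+1},\qquad \lambda=\frac{L+\mu}2,\qquad g_t=\nabla F(\theta_t).$$
Unmarked norms are Euclidean norms or the associated operator norms.

### B. Communication Model

In each round, the uplink delivers the exact sum of the devices' $k$-dimensional real messages. This is the model of [1] with $k/2$ complex channel uses and unlimited power. The downlink is error free. The number of dropped entries is $q=D-k$.

## III. PS-Guided PSS

In round $t$, the PS broadcasts a diagonal $0/1$ matrix $S_t$ with $k$ ones. Let $\bar S_t$ be the complementary pattern. Device $m$ transmits the selected entries of $\nabla F_m(\theta_t)+\Delta_m^t$ and stores $\Delta_m^{t+1}=\bar S_t(\nabla F_m(\theta_t)+\Delta_m^t)$, starting from $\Delta_m^0=0$. With $e_t=\frac\eta M\sum_m\Delta_m^t$, the scheme is
$$\theta_{t+1}=\theta_t-S_t(\eta g_t+e_t),\qquad e_{t+1}=\bar S_t(\eta g_t+e_t),\qquad e_0=0. \tag{1}$$

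We assume an exact guide: **$S_t$ selects $k$ entries of $g_t$ of largest magnitude**, with ties broken arbitrarily.

The recursion depends on the local losses only through $F$. Our examples can therefore be realized by giving the same loss to the PS and to every device. Any guarantee for PS-guided PSS that allows a representative server dataset must cover them.

The scale $\sqrt k$ has a simple informal explanation. While a displacement of unit size decays, a loss with bounded curvature can place gradient entries of order $1/\sqrt k$ on $k$ coordinates. These entries hide slightly smaller ones on $n$ other coordinates. If the hidden coordinates are released one at a time, each waits through about $n$ such decays and collects an amount of order $n/\sqrt k$. Once $n$ is a large multiple of $\sqrt k$, the releases grow. Reducing $\eta$ does not help, because it lengthens the waits in the same proportion.

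## IV. Convergence Analysis

### A. Preliminaries

Let $T(\theta)=\theta-\eta\nabla F(\theta)$. We use the following standard facts for $F\in\mathcal F_{\mu,L}$ and $0<\eta\le1/L$:
$$F(T\theta)\le F(\theta)-\tfrac\eta2\|\nabla F(\theta)\|^2,\qquad \|T\theta-T\theta'\|\le(1-\eta\mu)\|\theta-\theta'\|, \tag{2}$$
$$\|\nabla F(\theta)-\lambda(\theta-\theta^*)\|\le\tfrac{L-\mu}2\|\theta-\theta^*\|. \tag{3}$$
Since the dropped entries are the smallest ones,
$$\|\bar S_tg_t\|_1\le\frac qk\|S_tg_t\|_1,\qquad \|\bar S_tg_t\|_1\le\frac q{\sqrt D}\|g_t\|,\qquad \|\bar S_tg_t\|\le\sqrt{\frac qD}\,\|g_t\|. \tag{4}$$

### B. Convergence Result

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\kappa>1$ there is $k_0(\kappa)$ such that, if*
$$k\ge k_0(\kappa)\qquad\text{and}\qquad q\ge n:=\big\lceil C\sqrt k/\varepsilon\big\rceil,$$
*then there are an infinitely differentiable $F\in\mathcal F_{\mu,L}$ and a nonempty open set $\Theta\subset\mathbb R^D$ for which*
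$$\|\theta_t-\theta^*\|\ge\tfrac14\exp(4\eta\mu t/n)\qquad\text{for all }t\ge0, \tag{5}$$
*for every $\theta_0\in\Theta$ and every $0<\eta\le1/(100L)$. Neither $F$ nor $\Theta$ depends on $\eta$.*

*Proof:* See Appendix A. ■

**Theorem 2.** *Let $F\in\mathcal F_{\mu,L}$, $0<\eta\le1/L$, and*
$$q\le\min\Big\{\frac D{64},\ \frac{\sqrt D}{80\log_2\kappa}\Big\}. \tag{6}$$
*Then $\theta_t\to\theta^*$ from every initial point, and*
$$\sum_{t\ge0}\|\theta_t-\theta^*\|\le\frac8{\eta\mu}\Big(4+\log_2\kappa+\frac q{\sqrt D}\Big)\|\theta_0-\theta^*\|. \tag{7}$$

*Proof:* See Appendix B. ■

**Theorem 3.** *For every $\kappa>1$ and $1\le k<D$, there is a quadratic $F\in\mathcal F_{\mu,L}$ such that, for every $0<\eta\le1/L$,*
$$\liminf_{t\to\infty}\ \sup_{\|\theta_0-\theta^*\|\le1}\|\theta_t-\theta^*\|\ \ge\ \delta:=\min\Big\{\varepsilon,\ \frac12\sqrt{\frac{\min\{q,k\}}k}\Big\}. \tag{8}$$

*Proof:* See Appendix C. ■

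Let $q^*(\kappa,D)$ be the largest integer such that, whenever $q\le q^*$, the scheme converges for all $F\in\mathcal F_{\mu,L}$, all $\theta_0$, and all $0<\eta\le1/(100L)$.

**Corollary 1.** *For every $\kappa>1$ and all sufficiently large $D$, depending on $\kappa$,*
$$\Big\lfloor\frac{\sqrt D}{80\log_2\kappa}\Big\rfloor\le q^*(\kappa,D)\le\frac{5C\sqrt D}{\min\{1,\log_2\kappa\}}. \tag{9}$$

*Proof:* For large $D$, the second term in (6) is the smaller one, which gives the left inequality. For the right inequality, apply Theorem 1 with $q=\lceil C\sqrt D/\varepsilon\rceil$ and use $\varepsilon\ge\frac15\min\{1,\log_2\kappa\}$. ■

**Corollary 2.** *If $\kappa\ge300$, $k\ge k_0(2)$, and $q\ge\lceil3C\sqrt k\rceil+1$, there are $F\in\mathcal F_{\mu,L}$ and $\theta_0$ such that $\theta_t\not\to\theta^*$ for every $\eta>0$.*

*Proof:* By scaling, assume $\mu=2/3$. Take the loss of Appendix A with $\varepsilon=1/3$ in dimension $D-1$, whose Hessian has eigenvalues in $[2/3,4/3]$. Add a coordinate $v$ with loss $100v^2$. The sum lies in $\mathcal F_{2/3,200}$. Start in $\Theta$ with $0<|v|\le h/2000$, where $h$ is defined in (A.1).

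If $\eta\le1/100$, the gradient entry of $v$ is at most $h/10$. It is never selected, by (A.8), and the divergent run of Appendix A is unchanged. If $\eta>1/100$, a selection of $v$ after $\tau\ge1$ accumulated rounds multiplies $v$ by $1-200\eta\tau<-1$. Thus $|v|$ never decreases. ■

**Remark 1.** With unlimited power, the bound of [1, Theorem 2] has the form $B(t)\|\theta_0-\theta^*\|^2$ with $B(t)\to0$. Theorem 3 shows that no such bound holds for PS-guided PSS, even when $q=1$. That paper also assumes bounded gradients, which is compatible with strong convexity only on a bounded set. This does not restore the bound: in the runs of Appendix C, the gradients up to the round in question are bounded independently of that round.

**Remark 2.** Theorems 2 and 3 are consistent. Under (6) every run converges, but a large release can occur arbitrarily late. The average of the first $t$ iterates still has error $O(1/t)$, by (7).

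**Remark 3.** Theorem 1 is a worst-case statement, and its constants are large. Its loss is not quadratic, and its initial points are exponentially far from $\theta^*$ in terms of $n$, which gives the accumulators time to fill. It does not contradict the experiments in [1].

## V. Conclusion

For any fixed condition number above one, PS-guided PSS with an exact guide can safely drop $\Theta(\sqrt D)$ entries and no more. Its guaranteed bandwidth saving thus vanishes as a fraction of $D$. The failure comes from ranking the current gradient while transmitting the accumulated one. Ranking the accumulated vector, choosing the pattern at random, or removing the accumulation each restores convergence for every $k$ at small learning rates [5], [9]. The factor $\log\kappa$ in (9) for large $\kappa$, and the threshold for quadratic losses, remain open.

## Appendix A: Proof of Theorem 1

Replacing $(F,\eta)$ by $(F/\lambda,\eta\lambda)$ leaves (1) unchanged. It therefore suffices to construct a loss whose Hessian has eigenvalues in $[1-\varepsilon,1+\varepsilon]$, with $\theta^*=0$, and to prove $\|\theta_t\|\ge\frac14e^{4\eta t/n}$ for all $\eta\le1/100$.

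### 1) The loss

Let $C_1\ge1000$ be the absolute constant of Lemma A.1 below, and put $C=100C_1$. Define
$$\gamma=\frac\varepsilon{C_1},\quad n=\Big\lceil\frac{100\sqrt k}\gamma\Big\rceil,\quad h=\frac{100}n,\quad r=\lceil\ln n\rceil,\quad s_p=e^{10p/n}\ \ (p\in\mathbb Z). \tag{A.1}$$
The symbol $o(\cdot)$ refers to $k\to\infty$ with $\kappa$ fixed. It is uniform in $D$, $\eta$, the initial point, and the round. We take $k$ large enough for the finitely many estimates below, and in particular $3\le r<\min\{n,k-1\}$. Note that
$$h\sqrt k\le\gamma\le10^{-3},\qquad s_{p-r}/s_p=1-o(1),\qquad 9^{-r}=o(h).$$

Name the $D$ coordinates as follows:

- $n$ ring coordinates $x_1,\dots,x_n$, with the convention $x_{j+n}=x_j$ for $j\ge1$;
- $r$ further coordinates $x_{1-r},\dots,x_0$, distinct from the ring;
- a clock $c$;
- $k-r-1$ guards $y_j$;
- an idle block $z$ of $q-n$ coordinates.

For $p\ge0$, let $A_p$ consist of the clock, the guards, and $x_{p-r+1},\dots,x_p$. Then $|A_p|=k$, and $A_{p+1}$ is obtained by replacing $x_{p-r+1}$ with $x_{p+1}$.

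Put $w_a=90\max\{r-2-a,0\}-1$, and define $u_p\in\mathbb R^D$ by the following table.

| Coordinate | Entry of $u_p$ |
|---|---|
| $c$ | $(-1)^p\,11\gamma s_p$ |
| each guard | $(-1)^p\,20hs_p$ |
| $x_{p-a}$, $0\le a\le r-1$ | $w_ahs_{p-a}$ |
| every other $x$-coordinate | $hs_p/2$ |
| $z$ | $0$ |

Then $\|u_p\|^2\le(121\gamma^2+400\gamma^2+o(1))s_p^2$, so $\|u_p\|\le25\gamma s_p$.

Fix a smooth nondecreasing function $\zeta$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$, and one on $[1,\infty)$. Define
$$b_p(\theta)=11-\frac{(-1)^pc}{\gamma s_p},\qquad \chi_p(\theta)=\zeta\Big(\frac{10x_p}{\|\theta\|}-8\Big)\,\zeta\Big(\frac{4\|\theta\|}{s_p}-1\Big)\,\zeta\Big(2-\frac{\|\theta\|}{20s_p}\Big).$$
The last factor of $\chi_p$ is omitted for $p=0$, and $\chi_p(0)=0$. The loss is
$$F(\theta)=\frac12\|\theta\|^2-\sum_{p\ge0}\chi_p(\theta)\Big[\langle u_p,\theta\rangle+\gamma^3s_p^2\sin\Big(\frac{x_{p+1}}{s_p}\Big)\zeta\big(2-b_p(\theta)\big)\Big]. \tag{A.2}$$

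**Lemma A.1.** *For a sufficiently large absolute constant $C_1$, the function $F$ is smooth, its Hessian has eigenvalues in $[1-\varepsilon,1+\varepsilon]$, and its minimizer is $0$.*

*Proof:* On the support of $\chi_p$ we have $x_p\ge0.8\|\theta\|$ and $\|\theta\|\ge s_p/4$. For $p\ge1$ we also have $\|\theta\|\le40s_p$. Two different coordinates cannot both be at least $0.8\|\theta\|$. Two indices that name the same coordinate have scales differing by a factor of at least $e^{10}>160$. The supports are therefore disjoint. They are also locally finite and avoid a neighborhood of $0$.

In the variable $\vartheta=\theta/s_p$, the $p$-th summand is $s_p^2\chi\psi$, where $\chi$ is the rescaled cutoff and
$$\psi(\vartheta)=\langle u_p/s_p,\vartheta\rangle+\gamma^3\sin(\vartheta_{x_{p+1}})\,\zeta\big((-1)^p\vartheta_c/\gamma-9\big).$$
For $\|\vartheta\|\ge1/4$, with constants depending only on $\zeta$,
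$$|\psi|=O(\gamma\|\vartheta\|),\quad \|\nabla\psi\|+\|\nabla^2\psi\|=O(\gamma),\quad \|\nabla\chi\|=O(\|\vartheta\|^{-1}),\quad \|\nabla^2\chi\|=O(\|\vartheta\|^{-2}).$$
By the product rule, the Hessian of each summand has norm at most $C_1\gamma=\varepsilon$. Finally, $F=\frac12\|\theta\|^2$ near $0$. ■

Let $K_p$ be the open set on which $x_p>0.9\|\theta\|$ and $s_p/2<\|\theta\|<20s_p$, with no upper bound on $\|\theta\|$ for $p=0$. There $\chi_p=1$. Writing $\mathbf 1_x$ for the unit vector of coordinate $x$, we have on $K_p$
$$\nabla F=\theta-u_p-\gamma^3s_p\cos\Big(\frac{x_{p+1}}{s_p}\Big)\zeta(2-b_p)\,\mathbf 1_{x_{p+1}}-(-1)^p\gamma^2s_p\sin\Big(\frac{x_{p+1}}{s_p}\Big)\zeta'(2-b_p)\,\mathbf 1_c. \tag{A.3}$$

### 2) The invariant

We divide the run into phases $p=0,1,\dots$. Put $Z_0=e^{23/h}$ and $Z_p=1$ for $p\ge1$. At the start of phase $p$, define
$$G_a=\frac{x_{p-a}-w_ahs_{p-a}}{Z_ps_{p-a}},\qquad Y_j=\frac{20hs_p-(-1)^py_j}{Z_phs_p},\qquad B=\frac{b_p(\theta)}{Z_p}.$$
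We prove by induction that the following conditions hold at the start of every phase.

- **(P1)** The accumulator $e$ vanishes on $A_p$.
- **(P2)** $8\le G_0\le16$; $\ 98h\le G_a\le101h+16\cdot9^{-a}$ for $1\le a\le r-2$; and $9.5h\le G_{r-1}\le10.3h$.
- **(P3)** $20\le Y_j\le40$ for every guard, and $19.99\le B\le20.05$.
- **(P4)** Every $x$-coordinate outside $A_p$ has magnitude at most $hs_p/10$, and $\|z\|\le h/10$.

For $p=0$, condition (P1) holds because $e_0=0$. Conditions (P2)–(P4) define a set with nonempty interior that does not depend on $\eta$. Let $\Theta$ be that interior.

Number the rounds of phase $p$ by $i=0,1,\dots$, and put $\pi_i=Z_p(1-\eta)^i$.

**Lemma A.2.** *Assume (P1)–(P4) at the start of phase $p$. There is $N\ge2$ such that rounds $0,\dots,N-2$ select $A_p$ and round $N-1$ selects $A_{p+1}$. In each of these rounds, $\theta\in K_p$ and $\|\theta\|\ge0.77s_p$. Moreover,*
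$$\pi_{N-1},\pi_N\in[0.097,0.101], \tag{A.4}$$
*and the value of $b_p$ after round $N-1$ lies in $[1.957,2.001]$.*

*Proof:* Suppose that all rounds before round $i$ selected $A_p$ at points of $K_p$, and that $\pi_i\ge0.097$. This holds for $i=0$.

*Position.* Coordinates outside $A_p$ have not moved. By (P1) and (A.3), each entry of $\theta-u_p$ in $A_p\setminus\{c\}$ has been multiplied by $(1-\eta)^i$.

Let $\beta_i$ be the value of $b_p$ at the start of round $i$. Whenever the clock is selected at a point of $K_p$,
$$\beta_{i+1}=\beta_i-\eta(\beta_i+\xi_i),\qquad \xi_i=\gamma\sin(x_{p+1}/s_p)\,\zeta'(2-\beta_i).$$
By (P4), $|\xi_i|=O(h)$. Since $\sum_{l\ge0}\eta(1-\eta)^l=1$, it follows that
$$\beta_i=\pi_iB+o(1). \tag{A.5}$$

As $0\le w_0h=o(1)$, we have
$$8\pi_is_p\le x_p\le17\pi_is_p. \tag{A.6}$$
The coordinates outside $A_p$ have total norm $o(s_p)$. Hence the norm of all coordinates other than $x_p$ is at most
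$$\|u_p\|+\pi_is_p\Big(\frac{16}{\sqrt{80}}+101h\sqrt r+40h\sqrt k+20.05\gamma\Big)+o(s_p)\le\big(0.025+1.9\pi_i+o(1)\big)s_p\le2.2\pi_is_p. \tag{A.7}$$
Equations (A.6) and (A.7) give $x_p>0.9\|\theta\|$ and $0.77s_p\le\|\theta\|<18\pi_is_p$. Since $\pi_i\le1$ for $p\ge1$, we conclude that $\theta\in K_p$.

*Selection.* By (A.3), the gradient entry of $x_{p-r+1}$ is $\pi_iG_{r-1}s_{p-r+1}$. This quantity satisfies
$$0.9hs_p\le9.4\pi_ihs_p\le\pi_iG_{r-1}s_{p-r+1}\le10.3\pi_ihs_p. \tag{A.8}$$
Every other entry in $A_p$ has magnitude at least $20\pi_ihs_p$. For the guards and the $x$-coordinates this follows from (P2) and (P3). For the clock, the magnitude is $\gamma s_p(\beta_i+\xi_i)\ge19\gamma\pi_is_p$, and $h=o(1)$.

By (P4), every entry outside $A_p\cup\{x_{p+1}\}$ has magnitude at most $0.6hs_p$. The selected set is therefore $A_p$ or $A_{p+1}$, according to the comparison between $x_{p-r+1}$ and $x_{p+1}$.

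- If $\beta_i\ge2$, the entry of $x_{p+1}$ has magnitude at most $0.6hs_p$, so $A_p$ is selected.
- If $\beta_i\le1.999$, then $\pi_i\le0.101$ by (A.5), so the entry of $x_{p-r+1}$ is at most $1.05hs_p$. The entry of $x_{p+1}$ has magnitude at least $\frac12\gamma^3\zeta(0.001)s_p$, which is larger for large $k$. Thus $A_{p+1}$ is selected.

*End of the phase.* If round $i$ selects $A_p$, then $\beta_i>1.999$ and so $\pi_iB\ge1.998$. Consequently
$$\pi_{i+1}\ge\pi_{i+2}\ge0.99^2\cdot1.998/20.05>0.097,$$
and the induction continues. Round $0$ selects $A_p$, and $\pi_i\to0$. There is therefore a first round $N-1\ge1$ that selects $A_{p+1}$.

In that round $\beta_{N-1}<2$, so $\pi_{N-1}\le0.101$. This proves (A.4). The clock is selected in round $N-1$, so (A.5) also holds for $i=N$. Finally, $0.99^2\cdot1.998\le\pi_NB\le2+o(1)$, which gives the last claim. ■

Phase $p$ consists of these $N$ rounds. Its duration is $T_p=\eta N$. Since $\eta\le-\ln(1-\eta)\le\eta/0.99$, the duration lies between $0.99\ln(Z_p/\pi_N)$ and $\ln(Z_p/\pi_N)$. Hence
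$$22\le hT_0\le24,\qquad 2.2\le T_p\le2.4\quad(p\ge1). \tag{A.9}$$

**Lemma A.3.** *If (P1)–(P4) hold at the start of phases $0,\dots,p$, they hold at the start of phase $p+1$.*

*Proof:* Primes denote quantities at the start of phase $p+1$. Condition (P1) holds because the last round selected $A_{p+1}$.

*Guards and clock.* We have
$$Y_j'=20+(20-\pi_NY_j)\frac{s_p}{s_{p+1}}\in[20,40],\qquad B'=11+(11-\beta_N)\frac{s_p}{s_{p+1}}\in[19.99,20.05].$$
This proves (P3).

*The $x$-coordinates that remain selected.* For $1\le a\le r-1$,
$$G_a'=\pi_NG_{a-1}+(w_{a-1}-w_a)h.$$
For $a\le r-2$ the last term is $90h$. By (A.4) and (P2),
$$98h\le0.097\cdot98h+90h\le G_a'\le0.101\big(101h+16\cdot9^{1-a}\big)+90h\le101h+16\cdot9^{-a}.$$
For $a=r-1$ the last term is zero. Since $9^{-r}=o(h)$,
$$9.5h\le0.097\cdot98h\le G_{r-1}'\le0.101\big(101h+o(h)\big)\le10.3h.$$

*The coordinate that leaves.* The coordinate $x_{p-r+1}$ was updated $N-1$ times. Its final value is
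$$s_{p-r+1}\big(-h+\pi_{N-1}G_{r-1}\big),\qquad\text{where}\quad\pi_{N-1}G_{r-1}\in[0.92h,1.05h].$$
The other unselected coordinates have not moved, so (P4) holds.

*The coordinate that enters.* It remains to bound $G_0'$. Put $j=p+1$. The coordinate $x_j$ has been outside $A_l$ for all phases $l$ in
$$\mathcal I=\{0,\dots,p\}\quad\text{if }j\le n,\qquad\qquad \mathcal I=\{j-n+r,\dots,p\}\quad\text{if }j>n.$$
In the last round of phase $p$, it moves by $-\eta$ times the sum of its gradient entries over these phases. For $j>n$, the sum also includes the single round in which it left the pattern. That round and the old value of $x_j$ together contribute $o(s_j)$.

By (A.3) and (P4), its negative gradient entry in phase $l\in\mathcal I$ lies in $[0.4,0.6]hs_l$, apart from the term containing $\zeta$. That term affects $x_j$ only in phase $p$, and only in rounds with $\beta_i<2$. These rounds have $\pi_i\in[0.097,0.101]$, so $\eta$ times their number is at most $\eta+\ln(101/97)<1$. The term therefore adds between $0$ and $\gamma^3s_p$. Thus
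$$0.4W-o(s_j)\le x_j'\le0.6W+\gamma^3s_j+o(s_j),\qquad W=\sum_{l\in\mathcal I}T_lhs_l.$$

We have $h/(e^{10/n}-1)=10+o(1)$. If $j>n$, then
$$\sum_{l\in\mathcal I}hs_l=(10+o(1))(1-e^{-10})s_j.$$
If $j\le n$, phase $0$ contributes $hT_0$ to $W$, and
$$\sum_{l=1}^phs_l=(10+o(1))(s_j-s_1),\qquad s_1=1+o(1).$$
In both cases (A.9) gives $21.9s_j\le W\le24.1s_j$. Hence $8.7s_j\le x_j'\le14.5s_j$, and $G_0'=x_j'/s_j-w_0h\in[8,16]$. ■

### 3) Divergence

By Lemmas A.2 and A.3, the phases continue forever. If round $t$ belongs to phase $p$, then (A.9) gives $\eta t\le0.24n+2.4p$. Therefore
$$\|\theta_t\|\ge0.77e^{10p/n}\ge0.77e^{4\eta t/n-1}\ge\tfrac14e^{4\eta t/n}.$$
Undoing the normalization and using $\lambda\ge\mu$ proves (5). ■

## Appendix B: Proof of Theorem 2

Translate so that $\theta^*=0$ and $F(0)=0$. From (1),
$$\|e_{t+1}\|_1\le\|e_t\|_1-\|S_te_t\|_1+\eta\|\bar S_tg_t\|_1. \tag{B.1}$$
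We combine this with a potential that can absorb the jump $S_te_t$.

**Lemma B.1.** *Let $K=4+\log_2\kappa$. There is a $K$-Lipschitz function $W\ge0$ with $W(0)=0$ such that, for all $\theta$,*
$$W(T\theta)\le W(\theta)-\tfrac\eta4\|\nabla F(\theta)\|.$$

*Proof:* For $G>0$, define
$$\omega_G(\theta)=\min_y\big\{F(y)/G+\|\theta-y\|\big\}.$$
This function is nonnegative, $1$-Lipschitz, and at most $\min\{\|\theta\|,F(\theta)/G\}$. It has three further properties.

(a) If $\|\nabla F(\theta)\|\le G$, then $\omega_G(\theta)=F(\theta)/G$, by convexity.

(b) We have $\omega_G(\theta)\ge\|\theta\|-G/(2\mu)$, because $F(y)\ge\mu\|y\|^2/2$.

(c) We have $\omega_G(T\theta)\le\omega_G(\theta)$. Indeed, if $y$ attains the minimum for $\theta$, use $Ty$ for $T\theta$ and apply (2).

Put
$$W(\theta)=\sum_{G\in\{2^j:\,j\in\mathbb Z\}}\min\{\omega_G(\theta),G/\mu\}.$$
Each term is at most $\min\{F(\theta)/G,G/\mu\}$. The series therefore converges, and $W(\theta)=O(\sqrt{F(\theta)/\mu})$. In particular, $W(0)=0$ and $W$ is continuous at $0$.

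By (c), no term increases under $T$. Suppose $g=\nabla F(\theta)\ne0$, and choose the power of two with $\|g\|\le G<2\|g\|$. Then $\omega_G(\theta)\le\|\theta\|\le G/\mu$, so the truncation is inactive. By (a) and (2), this term decreases by at least $\eta\|g\|^2/(2G)\ge\eta\|g\|/4$.

For the Lipschitz bound, consider a ball on which $a\le\|\theta\|\le4a/3$, where $a>0$.

- Terms with $G\le2\mu a/3$ are constant on the ball, by (b).
- Terms with $G\ge4La/3$ are $4La/(3G)$-Lipschitz, by (a). These constants sum to at most $2$.
- At most $2+\log_2\kappa$ terms remain, and each is $1$-Lipschitz.

Thus $W$ is locally $K$-Lipschitz away from $0$. Continuity at $0$ makes it globally $K$-Lipschitz. ■

*Case $\kappa\ge2$.* Write
$$\theta_{t+1}=T\theta_t+\eta\bar S_tg_t-S_te_t,$$
and put $V_t=W(\theta_t)+K\|e_t\|_1$. Lemma B.1, (B.1), and (4) give
$$V_{t+1}\le V_t-\frac\eta4\|g_t\|+2K\eta\|\bar S_tg_t\|_1\le V_t-\eta\|g_t\|\Big(\frac14-\frac{2Kq}{\sqrt D}\Big).$$
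Here $K\le5\log_2\kappa$, so (6) makes the bracket at least $1/8$. Summing over $t$, with $\|g_t\|\ge\mu\|\theta_t\|$ and $V_0\le K\|\theta_0\|$, proves (7).

*Case $1<\kappa<2$.* Put $\theta_t'=\theta_t-\eta S_tg_t$, so that $\theta_{t+1}=\theta_t'-S_te_t$. By (2), (4), and $q\le D/64$,
$$\|\theta_t'\|\le(1-\eta\mu)\|\theta_t\|+\frac{\eta L}8\|\theta_t\|\le\Big(1-\frac{3\eta\mu}4\Big)\|\theta_t\|. \tag{B.2}$$
Write $g_t=\lambda\theta_t+v_t$. Since $\eta\lambda\le1$, inequality (3) gives
$$\begin{aligned}\|\theta_t'\|_1&\le\|\theta_t\|_1-\eta\lambda\|S_t\theta_t\|_1+\eta\|S_tv_t\|_1\\&\le\|\theta_t\|_1-\eta\|S_tg_t\|_1+2\eta\|S_tv_t\|_1\\&\le\|\theta_t\|_1-\eta\|S_tg_t\|_1+\eta\sqrt D\,(L-\mu)\|\theta_t\|.\end{aligned} \tag{B.3}$$

Let $\alpha=q/(k-q)$. Then $\alpha\le2q/D$ and $(1+\alpha)q/k=\alpha$. Define
$$V_t=\|\theta_t\|+\alpha\|\theta_t\|_1+(1+\alpha)\|e_t\|_1.$$
Combine (B.1)–(B.3) with the first inequality in (4). The terms in $\|S_te_t\|_1$ and in $\|S_tg_t\|_1$ cancel, leaving
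$$V_{t+1}\le V_t-\eta\mu\|\theta_t\|\Big(\frac34-\frac{2q(\kappa-1)}{\sqrt D}\Big).$$
Since $\kappa-1\le\log_2\kappa$ in this range, (6) makes the bracket at least $1/2$. Summing over $t$, with $V_0\le(1+2q/\sqrt D)\|\theta_0\|$, proves (7). ■

## Appendix C: Proof of Theorem 3

Normalize $\lambda=1$, so that $\eta<1$. Put $q'=\min\{q,k\}$. Choose disjoint coordinate sets $Y$ and $X$ of sizes $k$ and $q'$. Let $y$ and $x$ be the inner products of $\theta$ with their indicator vectors, normalized to unit length. Define
$$F(\theta)=\tfrac12\|\theta\|^2+\delta xy.$$
The Hessian has eigenvalues in $[1-\delta,1+\delta]\subseteq[1-\varepsilon,1+\varepsilon]$.

Fix $t\ge1$, and define $\xi>0$ by
$$(1-\delta^2)\xi=\big(\sqrt{q'/k}-\delta\big)(1-\eta)^{t-1/2}.$$
Start with $\theta_0$ constant on $Y$, constant on $X$, and zero elsewhere, with $x=\xi$ and $y=1-\delta\xi$.

As long as all earlier rounds have selected $Y$, the gradient entries in round $i$ are
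$$\frac{(1-\eta)^i}{\sqrt k}\ \text{ on }Y,\qquad \frac{\delta(1-\eta)^i+(1-\delta^2)\xi}{\sqrt{q'}}\ \text{ on }X,\qquad 0\ \text{ elsewhere}.$$
By the choice of $\xi$, the entries on $Y$ are strictly larger for $i<t$, and those on $X$ are strictly larger for $i=t$. Rounds $0,\dots,t-1$ therefore select $Y$. Round $t$ selects all of $X$, because $q'\le k$. After that round,
$$x=\xi-\eta\sum_{i=0}^t\big[\delta(1-\eta)^i+(1-\delta^2)\xi\big]\le\xi-\delta\big(1-(1-\eta)^{t+1}\big).$$

As $t\to\infty$, we have $\xi\to0$, so $\|\theta_0\|\to1$ and $\|\theta_{t+1}\|\ge\delta-o(1)$. Also $t\xi\to0$, so the iterates through round $t+1$ are bounded independently of $t$. The recursion is positively homogeneous, and rescaling $\theta_0$ to unit norm proves (8). ■
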